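\documentclass{article}
\usepackage[margin=1.17in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Proj}{Proj}

\title{A Rank--Width Law for LoRA\\ in a Continual Teacher--Student Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-task teacher--student model of Marchetta et al., the benefit of Low-Rank Adaptation (LoRA) is observed to saturate when the adapter rank $L$ reaches the teacher width $M$. We determine how much of a rank deficit can be made up by a wider or better pretrained student. The inputs are Gaussian in dimension $N\to\infty$, the teachers have erf units, and $M$, $1\le L<M$ and the task similarity $c\in[0,1)$ are fixed. We show that the least width at which the second task can be represented with error $\varepsilon$ is $N^{\omega(\varepsilon)+o(1)}$, where, as $\varepsilon\to0$,
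\[
\omega(\varepsilon)=\frac{\log(1/\varepsilon)-\frac32\log\log(1/\varepsilon)}{\log(1+1/\lambda)}+O(1),
\qquad \lambda=(1-c^2)\Bigl(1-\frac LM\Bigr).
\]
The lower bound holds for every way of pretraining on the first task and for all rank-$L$ adapters and readouts, with no bound on any weight. The matching construction is a masked adapter on a designed pretrained network, and it leaves the first task exactly solved. Thus no polynomial width lowers the rank needed for vanishing error, but each unit of rank lowers the leading coefficient of the width exponent. Spending the rank on $L$ individual teacher units does not give this gain. The results concern what LoRA can represent, and the construction is not claimed to be found by SGD.
\end{abstract}

\section{Introduction}

Low-Rank Adaptation \citep{hu} fits a new task by adding a low-rank matrix to frozen weights. It is mostly applied to very wide networks, whose frozen layers already contain many features. One may therefore hope that width can stand in for rank: if the pretrained network is rich enough, a few new directions might suffice for a task that depends on many. This matters in continual learning, where spare units can be adapted while those that carry earlier tasks are left untouched.

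\citet{marchetta} study LoRA in a solvable model with two correlated teachers of width $M$. They derive differential equations for online SGD with a student of bounded width $K$. From these equations and from simulations, they find that transfer saturates as the rank $L$ approaches $M$. In their specialized regime, a masked adapter with $\kappa$ frozen units leaves the plateau of the second task only when $\min(L,K-\kappa)\ge M$. At bounded width there is a simple obstruction behind this threshold. The frozen weights are almost orthogonal to the $M$ new directions of the second teacher, and the adapter supplies only $L$ of them.

That obstruction disappears once $K\ge N$, because the frozen weights can then span the input space. Counting parameters does not help either, since the adapter and readout soon have more parameters than the teacher. Lower bounds for fixed features do not apply, because every adapted unit may depend on the target. This leaves the following question: \emph{if the width, the pretraining, the mask and the optimizer may all be changed, how well can an adapter of rank $L<M$ fit the second task?}

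We answer it at polynomial width, in the model of \citet{marchetta}, with $M,L,c$ fixed and $N\to\infty$. Width $N^d$ buys polynomial dependence of degree $d$, and no more, along $M-L$ new directions that the adapter leaves out. The best error then follows from optimizing these directions.

\paragraph{Main contributions.}
\begin{itemize}
\item \textbf{A lower bound for every pretraining.} If $L<M$, $c<1$ and $K=o(N^{d+1})$, then with high probability every rank-$L$ adapter has Task 2 error at least $\cE^\C_d-o(1)$. Here $\cE^\C_d>0$ is the minimum of an explicit function over complex $M\times M$ projectors (Theorem~\ref{thm:lower}). The weights may be arbitrarily large or ill-conditioned.

\item \textbf{A construction without forgetting.} At width $M+M\binom{N+d}{d}$, a designed pretrained network with a fixed masked up-projection attains the minimum $\cE^\R_d$ of the same function over real projectors. Its Task 1 error is zero before and after adaptation (Theorem~\ref{thm:upper}). For every $d$, this is the exact limiting optimum among adapters whose directions all have non-vanishing overlap with the new teacher directions.

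\item \textbf{A rank--width--similarity law.} For $1\le L<M$ and $c<1$, both minima have order $d^{-3/2}(\lambda/(1+\lambda))^d$, where $\lambda=(1-c^2)(1-L/M)$. If also $c>0$, their ratio tends to one and we compute the prefactor (Theorem~\ref{thm:law}). This gives the optimal width exponent up to an additive constant (Corollary~\ref{cor:exponent}).
\end{itemize}

\section{Related Work}

\paragraph{Teacher--student models.}
The model is that of \citet{marchetta}, which builds on \citet{saad} and \citet{lee}. \citet{simsek} find the best single erf unit for an orthonormal teacher with unit readouts, and build critical points of narrow students from it. Their one-unit solution is the case $d=0$, $c=0$, $L=1$ of our construction, with the adapter along the mean teacher direction. Our subject is the opposite regime, where the student is very wide and only the rank of its update is limited.

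\paragraph{Fixed and spiked features.}
\citet{ghorbani} show that random features of width between $N^{d+\delta}$ and $N^{d+1-\delta}$ fit only the degree-$d$ part of a target. \citet{yehudai} and \citet{hsu} prove lower bounds for more general features chosen independently of the target. These results correspond to $L=0$. \citet{ba} show that one gradient step adds an approximately rank-one spike to the weights and can beat such bounds. The closest work is that of \citet{dandi}. They conjecture that, after a few gradient steps, the polynomial barrier persists in the directions orthogonal to the learned ones. They prove this for one step from a random initialization, with width and sample size linear in $N$. The picture of a polynomial barrier conditional on the learned directions is theirs. Theorem~\ref{thm:lower} establishes such a barrier for erf teachers at every polynomial width, for arbitrary frozen weights and uniformly over rank-$L$ updates. It does not settle their conjecture, because gradient updates are not exactly of bounded rank.

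\paragraph{Theoretical analyses of LoRA.}
\citet{zeng} determine the best error for linear models, and give sufficient ranks and error upper bounds for nonlinear networks. \citet{dayi} analyze online SGD when the teacher is a rank-one perturbation of the base network, so that the rank is sufficient by assumption. Recent lower bounds concern sample complexity in trace regression \citep{arunan} and the rank needed to reproduce an update of a given attention layer \citep{conangla}. We know of no earlier rank--error bound for nonlinear networks that holds against the best pretrained network of a given polynomial width.

\section{Rank and Width in Continual LoRA: Problem Setting}

We absorb the factor $1/\sqrt N$ into the weights and the LoRA prefactor into $B$. Inputs are $\xi\sim\mathcal N(0,I_N)$, and $g(t)=\erf(t/\sqrt2)$.

\paragraph{Teachers and task similarity.}
Let $W,Z\in\R^{M\times N}$ be independent, with i.i.d.\ $\mathcal N(0,1/N)$ entries and rows $w_m,z_m$. Fix $c\in[0,1)$ and put $s=\sqrt{1-c^2}$. The targets of Tasks 1 and 2 are
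\begin{equation}
y^\dagger=\sum_{m=1}^M g(w_m\cdot\xi),\qquad
y^\ddagger=-\sum_{m=1}^M g\bigl((cw_m+sz_m)\cdot\xi\bigr).
\end{equation}
We call the rows of $Z$ the \emph{new directions}.

\paragraph{Student and pretraining.}
A \emph{pretraining} of width $K=K(N)$ is any sequence of random matrices $J_s\in\R^{K\times N}$ independent of $Z$. This includes the output of any algorithm run on Task 1, even one that is given $W$. The adapted first layer is
\begin{equation}
J=J_s+BA,\qquad B\in\R^{K\times L},\quad A\in\R^{L\times N}.
\end{equation}
Each task $*\in\{\dagger,\ddagger\}$ has its own readout $h^*\in\R^K$, and $h^\dagger$ is frozen at the task switch. The parameters $A,B,h^\ddagger$ may depend on everything, including $Z$. Vanilla LoRA and LoRA with the State-Dependent Gradient Masking (SDGM) of \citet{marchetta}, at any training time, are special cases.

\paragraph{Generalization error and high-dimensional limit.}
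The errors are
\begin{equation}
\epsilon^*=\frac12\,\E_\xi\Bigl(\sum_{k=1}^K h_k^*\,g(J_k\cdot\xi)-y^*\Bigr)^2 .
\end{equation}
We always let $N\to\infty$ first, with $M,L,c$ and an integer $d\ge0$ fixed. For unit vectors $a,b$, the arcsine formula \citep{saad} gives $\E\,g(a\cdot\xi)g(b\cdot\xi)=\psi(a\cdot b)$, where
\begin{equation}\label{eq:psi}
\psi(t)=\frac2\pi\arcsin\frac t2=\sum_{n\ge0}\psi_nt^n .
\end{equation}
Here $\psi(1)=1/3$, $\psi_n=0$ for even $n$, and $0<\psi_n\le2^{-n}$ for odd $n$.

\section{An Approximation Theory of LoRA at Polynomial Width}

\paragraph{The order parameter.}
The new directions left out by an adapter are described by an orthogonal projector $\Pi$ of rank $M-L$ on $\R^M$ or $\C^M$. With $X=s^2\Pi$, define
\begin{equation}\label{eq:E}
\cE_d(\Pi)=\frac M6-\frac12\sum_{m,m'=1}^M\ \sum_{j=0}^d\frac{(X_{mm'})^j}{j!}\,\psi^{(j)}(\delta_{mm'}-X_{mm'}).
\end{equation}
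For real $\Pi$, this is the limiting error of the best predictor that is a polynomial of degree at most $d$ along the directions left out and is arbitrary along the others (Lemma~\ref{lem:dist}). Let $\cE_d^\R$ and $\cE_d^\C$ be the minima of \eqref{eq:E} over real and over complex Hermitian projectors of rank $M-L$. Clearly $\cE^\C_d\le\cE^\R_d$.

Call $A$ \emph{$\delta$-aligned} if it has rank $L$ and $|Za|\ge\delta|a|$ for every $a$ in its row space. In that case, let $\Pi_A$ be the real projector onto $\ker(AZ^T)$, which has rank $M-L$. In terms of the adapter--teacher overlaps $\Gamma$ and $\Lambda$ of \citet{marchetta}, $ZA^T=(\Gamma-c\Lambda)/s$. So $\Pi_A$ is a function of their order parameters.

\paragraph{A floor for every pretraining.}

\begin{theorem}\label{thm:lower}
Fix $0\le L<M$, $c\in[0,1)$, $d\ge0$ and $\eta,\delta>0$. For every pretraining of width $K=o(N^{d+1})$, the following hold with probability tending to one.
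\begin{enumerate}
\item[(a)] For all $A,B,h^\ddagger$, we have $\epsilon^\ddagger\ge\cE_d^\C-\eta$.
\item[(b)] For all $\delta$-aligned $A$ and all $B,h^\ddagger$, we have $\epsilon^\ddagger\ge\cE_d(\Pi_A)-\eta\ge\cE_d^\R-\eta$.
\end{enumerate}
Moreover $\cE_d^\C>0$. Both bounds remain true if each term $h_k^\ddagger g(J_k\cdot\xi)$ is replaced by an arbitrary square-integrable function of $J_k\cdot\xi$.
\end{theorem}

The last sentence covers trainable biases, gains and activation functions.

The difficulty is uniformity. Large readouts can cancel nearly coincident units, so a tiny change in $A$ can change the span of the adapted units completely. This defeats a direct union bound over a net of adapters. We eliminate the adapter algebraically instead.

Restrict the Hermite expansion of the student to the span of the teachers, and regard the new directions as formal variables. Having degree at most $d$ along \emph{some} $(M-L)$-dimensional complex subspace is an algebraic condition, and its equations do not mention $A$. The restricted student satisfies these equations modulo an ideal generated by $O(K)$ forms of degree $d+1$. This ideal depends on $J_s$ alone. When $K=o(N^{d+1})$, all its elements of bounded degree and norm nearly vanish at the random point $Z$. Hence one event controls every adapter. The proof is in Appendix~\ref{app:lower}.

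\paragraph{Attaining the floor with a masked adapter.}

\begin{theorem}\label{thm:upper}
Fix $0\le L\le M$, $c\in[0,1)$, $d\ge0$ and a real projector $\Pi$ of rank $M-L$. Let $K\ge M+M\binom{N+d}{d}$. There are a pretraining $J_s$ that depends only on $W$, a deterministic readout $h^\dagger$ and a deterministic up-projection $B$ with the following properties.
\begin{enumerate}
\item[(a)] The readout $h^\dagger$ is supported on $M$ units, $B$ vanishes on these units, and $\epsilon^\dagger=0$ for every $A$.
\item[(b)] For suitable $A$ and $h^\ddagger$, we have $\epsilon^\ddagger\to\cE_d(\Pi)$ in probability. For each $\delta<1$, this $A$ is $\delta$-aligned with probability tending to one.
\end{enumerate}
\end{theorem}

The student keeps one copy of the first teacher and adds a tight cluster of spare units for each teacher unit. The adapter moves each cluster rigidly, and finite differences within the cluster supply the polynomial part (Appendix~\ref{app:upper}). The protected units are those that SDGM selects with $\kappa=M$. On the other units, rescaled vectors of a tight frame replace the binary rows of the SDGM mask. At $d=0$ the width is $2M$, as in \citet{marchetta}, and for $L=M$ this already gives vanishing error.

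Together, Theorems~\ref{thm:lower}(b) and~\ref{thm:upper} give an exact staircase. Fix $\delta\in(0,1)$ and suppose $M+M\binom{N+d}{d}\le K=o(N^{d+1})$. Then the best limiting error over all pretrainings and all $\delta$-aligned adapters is $\cE_d^\R$, whether or not forgetting is allowed.

\section{Rank, Width and Similarity in Light of the Bounds}

\subsection{The rank--width law}

Without alignment, the best limiting error lies between $\cE_d^\C$ and $\cE_d^\R$. To compare them, let
\begin{equation}\label{eq:R}
R_d(x)=\psi(1)-\sum_{j=0}^d\frac{x^j}{j!}\psi^{(j)}(1-x),\qquad
\lambda=(1-c^2)\Bigl(1-\frac LM\Bigr),\qquad \theta=\frac{\lambda}{1+\lambda}.
\end{equation}

\begin{theorem}\label{thm:law}
Fix $M,L,c$ with $0<\lambda<1$. For every $d$, we have $\cE_d^\C\le\cE_d^\R\le\frac M2R_d(\lambda)$. As $d\to\infty$, all three quantities are $\Theta(d^{-3/2}\theta^d)$. If $c>0$, then
\begin{equation}
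\cE_d^\C\ \sim\ \cE_d^\R\ \sim\ \frac{M\lambda\sqrt{1+\lambda}}{2(\pi d)^{3/2}}\;\theta^d .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:law}. Define the \emph{width exponent} $\omega(\varepsilon)$ as the infimum of all $p\ge0$ for which some pretraining of width $O(N^p)$ satisfies $\PP(\inf_{A,B,h^\ddagger}\epsilon^\ddagger\le\varepsilon)\to1$. This definition does not require alignment.

\begin{corollary}\label{cor:exponent}
Fix $M,L,c$ with $0<\lambda<1$. As $\varepsilon\to0$,
\begin{equation}
\omega(\varepsilon)=\frac{\log(1/\varepsilon)-\frac32\log\log(1/\varepsilon)}{\log(1+1/\lambda)}+O(1).
\end{equation}
The same formula holds if the student must also keep $\epsilon^\dagger=0$.
\end{corollary}

\begin{proof}
If $\cE_d^\C>\varepsilon$, Theorem~\ref{thm:lower}(a) gives $\omega(\varepsilon)\ge d+1$. If $\cE_d^\R<\varepsilon$, Theorem~\ref{thm:upper} gives $\omega(\varepsilon)\le d$, with $\epsilon^\dagger=0$. By Theorem~\ref{thm:law}, each condition holds for some integer within $O(1)$ of the real solution of $d^{-3/2}\theta^d=\varepsilon$. Solving this equation gives the formula.
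\end{proof}

Up to the bounded term, rank and similarity enter only through $\lambda$. An adapter of rank $L$ is therefore worth as much as reducing the dissimilarity $1-c^2$ by the fraction $L/M$ and training the readout alone.

\subsection{Orientation of the adapter}

The obvious way to spend rank $L$ is to take $L$ rows of the second teacher, or of $Z$, as the rows of $A$. Then $A$ is $(s/2)$-aligned with high probability, and $\Pi_A$ tends to a coordinate projector. By Theorem~\ref{thm:lower}(b), the limiting error is at least $\frac{M-L}2R_d(s^2)$. This is the fixed fraction $1-L/M$ of the floor without any adapter, so it does not improve the rate of decay in $d$.

The bound $\frac M2R_d(\lambda)$ comes from a projector with constant diagonal. Such an adapter recovers no teacher unit exactly. It brings the student closer to all of them, so that every Taylor expansion converges faster. Take $M=5$ and $c=1/2$, the default values of \citet{marchetta}, with $L=4$. At $d=2$, the two expressions are about $3.6\times10^{-3}$ and $2.7\times10^{-4}$. The denominator $\log(1+1/\lambda)$ rises from about $0.85$ at $L=0$ to about $2.04$ at $L=4$.

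\section{Discussion and Conclusions}

For $c<1$, rank $M$ is necessary for vanishing Task 2 error at every polynomial width, whatever the pretraining, mask or optimizer. Below this rank, width and rank trade off according to Corollary~\ref{cor:exponent}. Requiring exact retention of Task 1 does not change that law.

The results have three limits. First, the construction uses designed spare units, possibly very large readouts, and knowledge of $Z$. It shows that the lower bound is tight, and says nothing about what SGD reaches. Second, at a fixed $d$ we have not shown whether a non-aligned adapter can go below $\cE_d^\R$. Theorem~\ref{thm:law} limits any such gain to a bounded factor, which tends to one as $d\to\infty$ when $c>0$. Third, the lower bound gives no explicit rate in $N$, and does not cover $d$ or $M$ growing with $N$.

\appendix

\section{Gaussian computations}\label{app:fock}

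\subsubsection*{Norms on polynomials}
Give complex polynomials the inner product in which monomials are orthogonal and $\|y^\alpha\|^2=\alpha!$. A form $p$ of degree $n$ with symmetric coefficient tensor $P$ has $\|p\|^2=n!\|P\|_F^2$. Symmetrizing a tensor does not increase its Frobenius norm. The following facts are immediate consequences.
\begin{enumerate}
\item[(N1)] $\|pq\|\le C\|p\|\|q\|$, where $C$ depends on the degrees but not on the number of variables.
\item[(N2)] $\|p\circ U\|\le\|U\|_{\rm op}^n\|p\|$ for a form $p$ of degree $n$ and a linear map $U$. Unitary changes of variables preserve the norm.
\item[(N3)] $\langle\ell^n,\ell'^n\rangle=n!\langle\ell,\ell'\rangle^n$ for linear forms $\ell,\ell'$.
\end{enumerate}

The transform $\hat f(y)=\E f(y+\xi)$ sends the Hermite polynomial $\mathrm{He}_\alpha$ to $y^\alpha$. It is therefore an isometry from Gaussian $L^2$ onto the completion of the polynomials \citep{bargmann}. If $f$ is a function of $a\cdot\xi$, the degree-$n$ part of $\hat f$ is a multiple of $(a\cdot y)^n$. For an erf unit, Gaussian convolution gives
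\begin{equation}\label{eq:hat}
f=g(a\cdot\xi)\quad\Longrightarrow\quad \hat f(y)=g\Bigl(\frac{a\cdot y}{\sqrt{1+|a|^2}}\Bigr).
\end{equation}
Write $g(t/\sqrt2)=\sum_n\gamma_nt^n$. Comparing (N3) with \eqref{eq:psi} gives $n!\gamma_n^2=\psi_n$.

\subsubsection*{The limiting teacher}
Define $U:\R^{2M}\to\R^N$ by $U(\rho,\zeta)=W^T\rho+Z^T\zeta$. By the law of large numbers, $U^TU\to I_{2M}$ in probability. By \eqref{eq:hat}, each coefficient of $\hat y^\ddagger\circ U$ then converges in probability to the corresponding coefficient of
\[
F^\star(\rho,\zeta)=-\sum_n\gamma_n\sum_{m=1}^M(c\rho_m+s\zeta_m)^n,\qquad \|F^\star\|^2=M/3 .
\]
For $e\in\C^M$, put $\partial_e=\sum_me_m\,\partial/\partial\zeta_m$. For a Hermitian projector $\Pi$, let $\cH_\Pi$ be the closed space of power series $F(\rho,\zeta)$ of finite norm such that
\[
\partial_{e^{(1)}}\cdots\partial_{e^{(d+1)}}F=0\qquad\text{for all }e^{(1)},\dots,e^{(d+1)}\in\operatorname{range}\Pi .
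\]

\begin{lemma}\label{lem:dist}
We have $\dist(F^\star,\cH_\Pi)^2=2\cE_d(\Pi)=\sum_{n>d}\psi_nE_{n,d}$, where, with $x_m=X_{mm}$,
\begin{equation}\label{eq:End}
E_{n,d}=\sum_m\PP\bigl(\Bin(n,x_m)>d\bigr)+(-1)^{n-d-1}\binom{n-1}{d}\sum_{m\ne m'}(X_{mm'})^n\ \ge\ 0 .
\end{equation}
In particular, $0\le\cE_d(\Pi)\le M/6$.
\end{lemma}

\begin{proof}
Expand $\zeta$ in an orthonormal basis of $\C^M$ whose first $M-L$ vectors span the range of $\Pi$, and call the coordinates $t_1,\dots,t_M$. The space $\cH_\Pi$ is spanned by the monomials of degree at most $d$ in $t_1,\dots,t_{M-L}$. We call this degree the $\Pi$-degree. Split $c\rho_m+s\zeta_m=p_m+q_m$, where
\begin{equation}\label{eq:pq}
p_m=c\rho_m+s((I-\Pi)\zeta)_m,\qquad q_m=s(\Pi\zeta)_m .
\end{equation}
The $q_m$ involve only $t_1,\dots,t_{M-L}$, and the $p_m$ involve only the other variables. Their Gram matrices are $X$ and $I-X$, respectively. The part of $\sum_m(p_m+q_m)^n$ of $\Pi$-degree $j$ is $\binom nj\sum_mq_m^jp_m^{n-j}$. By (N3), its squared norm is
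\[
n!\sum_{m,m'}\binom nj(X_{mm'})^j(\delta_{mm'}-X_{mm'})^{n-j}.
\]
Multiply by $\gamma_n^2$, sum over $n$ and over $j\le d$, and subtract from $M/3$. The result is $2\cE_d(\Pi)$, by \eqref{eq:E}. Summing over $j>d$ instead gives \eqref{eq:End} and its nonnegativity, because $\sum_{j>d}\binom nj(-1)^{n-j}=(-1)^{n-d-1}\binom{n-1}d$.
\end{proof}

\section{The lower bound for arbitrary pretraining}\label{app:lower}

We prove the two bounds of Theorem~\ref{thm:lower}. The positivity of $\cE_d^\C$ is shown after Lemma~\ref{lem:offdiag}. Using polynomial equations to handle unbounded cancellations is a standard idea in the study of border rank \citep{landsberg}. Here it is combined with an estimate on the projection of a random tensor onto a fixed subspace; see \citet{vershynin} for such estimates with independent factors.

\subsubsection*{An ideal with few generators nearly vanishes at a random point}

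\begin{lemma}\label{lem:ideal}
Let $\cI$ be an ideal of real polynomials in $\nu=MN$ variables, generated by $o(N^{d+1})$ forms of degree $d+1$ that are independent of $Z$. For every fixed $n$,
\[
\sup\bigl\{|p(Z)|:\ p\in\cI,\ \deg p\le n,\ \|p\|\le1\bigr\}\longrightarrow0\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Condition on the generators. The homogeneous parts of $p$ are orthogonal and belong to $\cI$. It therefore suffices to treat forms of one degree $r$, with $d+1\le r\le n$. Their symmetric coefficient tensors form a space $V$ with
\[
\dim V\le o(N^{d+1})\,\nu^{r-d-1}=o(N^r).
\]
View $x=\sqrt NZ$ as a standard Gaussian vector in $\R^\nu$. The supremum over these forms is at most $N^{-r/2}\|\Proj_Vx^{\otimes r}\|_F$.

Write $x^{\otimes r}=H+\Delta$, where $H$ is obtained by replacing each entry $x^\alpha$ by $\mathrm{He}_\alpha(x)$. The isometry of Appendix~\ref{app:fock} gives $\E\langle P,H\rangle^2=r!\|P\|_F^2$ for symmetric $P$. Summing over orthonormal bases, we get
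\[
\E\|\Proj_VH\|_F^2=r!\dim V,\qquad \E\|H\|_F^2=r!\binom{\nu+r-1}r=\prod_{i=0}^{r-1}(\nu+i).
\]
The entries of $\Delta$ have degree less than $r$, so they are orthogonal in $L^2$ to those of $H$. Hence
\[
\E\|\Delta\|_F^2=\E|x|^{2r}-\E\|H\|_F^2=\prod_{i=0}^{r-1}(\nu+2i)-\prod_{i=0}^{r-1}(\nu+i)=O(N^{r-1}).
\]
It follows that $\E\|\Proj_Vx^{\otimes r}\|_F^2\le2r!\dim V+O(N^{r-1})=o(N^r)$. Markov's inequality finishes the proof.
\end{proof}

Let $Y$ be an $M\times N$ matrix of indeterminates, with rows $Y_m$. From now on, $\cI\subset\R[Y]$ is the ideal generated by
\begin{equation}\label{eq:gens}
\prod_{i=1}^{d+1}\bigl((J_s)_k\cdot Y_{m_i}\bigr),\qquad k\in[K],\quad m_1,\dots,m_{d+1}\in[M].
\end{equation}
There are at most $KM^{d+1}$ generators, and they depend only on $J_s$. So Lemma~\ref{lem:ideal} applies.

\subsubsection*{Restriction of the student}
Let $f=\sum_k\varphi_k(J_k\cdot\xi)$ be the Task 2 predictor, with square-integrable summands. Since $\cE_d\le M/6$, we need only consider students with $\epsilon^\ddagger\le M/6$. As $|y^\ddagger|\le M$, these satisfy $\|f\|_{L^2}\le2M$. We work on the event $\|U\|_{\rm op}\le2$, whose probability tends to one.

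Fix a degree $D$. Constants $C$ below depend only on $M,L,d,D$. The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly over the students considered. Let $T$ be the part of $\hat f$ of degree at most $D$, so that $\|T\|\le2M$. Set
\[
F_Y(\rho,\zeta)=T(W^T\rho+Y^T\zeta).
\]
For real $Y$, this lies in the space $\cP$ of real polynomials of degree at most $D$ in $(\rho,\zeta)$, whose dimension does not depend on $N$. The student is held fixed while $Y$ varies. It may have been chosen using $Z$. This is harmless, because Lemma~\ref{lem:ideal} is uniform over $\cI$.

\begin{lemma}\label{lem:split}
Each coefficient of $F_Y$ is a polynomial in $Y$ of degree at most $D$ and norm at most $C$. Moreover, $F_Y=F_Y^0+F_Y^1$, where both terms are polynomial in $Y$ with values in $\cP$, and:
\begin{enumerate}
\item[(i)] for every real $Y$, any $d+1$ derivatives $\partial_e$ with $e\in\ker(AY^T)$ annihilate $F_Y^0$;
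\item[(ii)] every coefficient of $F^1_Y$ belongs to $\cI$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_n$ be the symmetric tensor of the degree-$n$ part of $T$. For $|\alpha|+|\beta|=n$, the coefficient of $\rho^\alpha\zeta^\beta$ is a multinomial coefficient times
\[
\Bigl\langle T_n,\ \bigotimes_mw_m^{\otimes\alpha_m}\otimes\bigotimes_mY_m^{\otimes\beta_m}\Bigr\rangle .
\]
As a form in $Y$, this is represented by a tensor with a single nonzero block, namely the contraction of $T_n$ with the vectors $w_m$. That block has Frobenius norm at most $2^D\|T_n\|_F$. This proves the norm bound.

Next, $T$ is a linear combination of the powers $(J_k\cdot y)^n$ with $n\le D$, and
\[
J_k\cdot(W^T\rho+Y^T\zeta)=\underbrace{(WJ_k)\cdot\rho+B_k\cdot(AY^T\zeta)}_{\ell_k}+\underbrace{\sum_m\zeta_m\,\bigl((J_s)_k\cdot Y_m\bigr)}_{\ell'_k}.
\]
Expand each $(\ell_k+\ell_k')^n$ by the binomial theorem. Put the terms with at most $d$ factors $\ell'_k$ into $F_Y^0$, and the others into $F_Y^1$. Then (i) holds because $\partial_e\ell_k=0$ for $e\in\ker(AY^T)$, and (ii) holds by \eqref{eq:gens}.
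\end{proof}

The two pieces may have huge norms. Only the bound on their sum will be used.

\subsubsection*{Arbitrary adapters}
Let $\cY$ be the set of complex polynomials of degree at most $D$ that belong to $\cH_\Pi$ for some Hermitian projector $\Pi$ of rank $M-L$. The pairs $(F,\operatorname{range}\Pi)$ with $F\in\cH_\Pi$ form a Zariski closed subset of the product of $\cP\otimes\C$ with a complex Grassmannian. The Grassmannian is projective, and projection along a projective variety maps closed sets to closed sets \citep[Lecture 3]{harris}. So $\cY$ is the common zero set of finitely many polynomials. Summing their squared moduli gives a real polynomial $\Psi$ on $\cP$ whose zero set is $\cY\cap\cP$. It depends only on $M,L,d,D$.

For every real $Y$, the space $\ker(AY^T)$ has dimension at least $M-L$. By Lemma~\ref{lem:split}(i), $\Psi(F_Y^0)$ is therefore the zero polynomial in $Y$. By Lemma~\ref{lem:split}(ii),
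\[
\Psi(F_Y)=\Psi(F_Y^0+F_Y^1)-\Psi(F_Y^0)\in\cI .
\]
The left side has degree and norm at most $C$, by the first part of Lemma~\ref{lem:split} and (N1). Lemma~\ref{lem:ideal} now gives $\Psi(F_Z)=o(1)$.

By (N2), $F_Z$ lies in a fixed compact ball of $\cP$. On this ball, $\Psi$ is bounded away from zero outside any neighborhood of its zero set. Hence there is a Hermitian projector $\Pi$ of rank $M-L$, depending on the student, such that
\begin{equation}\label{eq:near}
\dist(F_Z,\cH_\Pi)=o(1).
\end{equation}

\subsubsection*{Aligned adapters}
Suppose that $A$ is $\delta$-aligned. We show that \eqref{eq:near} holds with $\Pi=\Pi_A$. After changing $B$, we may assume that $A$ has orthonormal rows. The entries of $G=AY^T$ are then linear forms in $Y$ of norm one. Consider the $M\times M$ polynomial matrix
\[
P_Y=\det(GG^T)\,I-G^T\adj(GG^T)\,G,
\]
with $P_Y=I$ if $L=0$. It satisfies $GP_Y=0$, and its entries have degree and norm at most $C$.

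Differentiate $F_Y$ along any $d+1$ columns of $P_Y$, with repetitions allowed. This annihilates $F^0_Y$, so the coefficients of the result belong to $\cI$. They have degree and norm at most $C$, so they are $o(1)$ at $Y=Z$. At that point $P_Z=\det(GG^T)\Pi_A$, and $\det(GG^T)\ge\delta^{2L}$ by alignment. Thus every derivative of $F_Z$ along $d+1$ columns of $\Pi_A$ is $o(1)$.

Let $F_{(j)}$ denote the part of a polynomial $F$ of $\Pi_A$-degree $j$. Since $\Pi_A\Pi_A^T=\Pi_A$, summing over the columns $e$ of $\Pi_A$ gives, in the coordinates of Lemma~\ref{lem:dist},
\[
\sum_e\|\partial_eF\|^2=\sum_{i\le M-L}\|\partial F/\partial t_i\|^2=\sum_jj\,\|F_{(j)}\|^2 .
\]
By iteration, the squared norms of the derivatives along all $(d+1)$-tuples of columns sum to
\[
\sum_jj(j-1)\cdots(j-d)\,\|F_{(j)}\|^2\ \ge\ \dist(F,\cH_{\Pi_A})^2 .
\]
Taking $F=F_Z$ proves the claim.

\subsubsection*{Generalization error}
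In either case, the isometry, (N2) and the convergence $U^TU\to I$ give
\[
\sqrt{2\epsilon^\ddagger}\ \ge\ \|T-\hat y^\ddagger_{\le D}\|\ \ge\ \max(1,\|U\|_{\rm op})^{-D}\,\|F_Z-\hat y_{\le D}^\ddagger\circ U\|\ \ge\ \|F_Z-F^\star_{\le D}\|-o(1).
\]
By \eqref{eq:near} and Lemma~\ref{lem:dist}, the right side is at least $\sqrt{2\cE_d(\Pi)}-\|F^\star_{>D}\|-o(1)$. The tail $\|F^\star_{>D}\|$ depends on neither $\Pi$ nor $N$, and tends to zero as $D\to\infty$. Choosing $D$ large in terms of $\eta$ proves (a) and (b). \qed

\section{Construction of the masked adapter}\label{app:upper}

We prove Theorem~\ref{thm:upper}. Write $I-\Pi=OO^T$, where $O\in\R^{M\times L}$ has orthonormal columns and rows $O_m$. Let $x_m=s^2\Pi_{mm}$, and let $\tau=\tau_N>0$ be a step size to be chosen below.

\subsubsection*{Pretrained state and mask}
The first $M$ units have weights $w_m$, Task 1 readout $1$, and zero rows in $B$. For every $m\in[M]$ and every multi-index $\beta\in\mathbb Z_{\ge0}^N$ with $\sum_i\beta_i\le d$, add a unit with Task 1 readout $0$ and
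\[
(J_s)_{(m,\beta)}=\frac{c\,w_m}{\sqrt{1+x_m}}+\tau\beta,\qquad B_{(m,\beta)}=\frac{s\,O_m}{\sqrt{1+x_m}} .
\]
There are $\binom{N+d}d$ such multi-indices. Any further units are set to zero. This proves (a).

Take $A=O^TZ$. Its row space lies in that of $Z$, and $ZZ^T\to I$. So for each $\delta<1$ it is $\delta$-aligned with probability tending to one. After adaptation, unit $(m,\beta)$ has weight $v_m(0)+\tau\beta$, where
\[
v_m(t)=\frac{c\,w_m+s((I-\Pi)Z)_m+t\,s(\Pi Z)_m}{\sqrt{1+(1-t^2)x_m}} .
\]

\subsubsection*{An ideal predictor}
Define
\[
f^\circ=-\sum_{m=1}^M\sum_{j=0}^d\frac1{j!}\,\frac{\partial^j}{\partial t^j}\,g\bigl(v_m(t)\cdot\xi\bigr)\Big|_{t=0}.
\]
All derivatives of $g$ are bounded, so these derivatives also exist in $L^2$. Both $f^\circ$ and $y^\ddagger$ are fixed continuous functions, of polynomial growth, of the Gaussian vector $(W\xi,Z\xi)$. The error of $f^\circ$ is therefore a continuous function of the covariance $U^TU$. It converges in probability to its value at $U^TU=I$, which we now compute.

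When $U^TU=I$, we have $1+|v_m(t)|^2=2/(1+(1-t^2)x_m)$. Put $\rho=Wy$ and $\zeta=Zy$. By \eqref{eq:hat} and \eqref{eq:pq}, the transform of $g(v_m(t)\cdot\xi)$ is
\[
g\bigl((p_m+tq_m)/\sqrt2\bigr)=\sum_n\gamma_n(p_m+tq_m)^n .
\]
The coefficient of $t^j$ is the part of $\sum_n\gamma_n(p_m+q_m)^n$ of $\Pi$-degree $j$. Thus $\hat f^\circ$ is the orthogonal projection of $F^\star$ onto $\cH_\Pi$. By Lemma~\ref{lem:dist}, its error is $\cE_d(\Pi)$.

\subsubsection*{Readout weights}
We realize $f^\circ$ by finite differences in the weights, a classical device \citep{mhaskar}. By the chain rule, $f^\circ$ is a linear combination of the functions $\partial_v^\alpha g(v\cdot\xi)|_{v=v_m(0)}$ with $|\alpha|\le d$. On the event $\|U\|_{\rm op}\le2$, the absolute values of the coefficients sum to at most a deterministic $C_N$ that does not depend on $\tau$.

Replace each derivative by its forward difference quotient with step $\tau$. This uses only the weights $v_m(0)+\tau\beta$ with $\beta\le\alpha$, so it defines a readout $h^\ddagger$. Since the derivatives of $g$ are bounded, each replacement has $L^2$ error at most $C_N'\tau$, for a deterministic $C_N'$. Choose $\tau_N=1/(NC_NC'_N)$. On the same event, the student is then within $1/N$ of $f^\circ$ in $L^2$. This proves (b). \qed

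\section{Optimization over the adapter orientation}\label{app:law}

We prove Theorem~\ref{thm:law}. Expanding \eqref{eq:R} in powers, and separately applying Taylor's formula, gives
\begin{equation}\label{eq:Rforms}
R_d(x)=\sum_n\psi_n\,\PP\bigl(\Bin(n,x)>d\bigr)=\int_0^xt^d\,\frac{\psi^{(d+1)}(1-t)}{d!}\,dt,\qquad 0\le x\le1 .
\end{equation}

\subsubsection*{Upper bound}
Every vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum \citep{horn}. So there is a real projector of rank $M-L$ with constant diagonal $1-L/M$, and for it every $x_m$ equals $\lambda$. Conjugate it by a diagonal matrix of independent uniform signs. Only odd $n$ contribute in Lemma~\ref{lem:dist}, so the off-diagonal terms of \eqref{eq:End} have mean zero. Some choice of signs therefore gives
\begin{equation}\label{eq:up}
\cE_d^\R\le\tfrac M2R_d(\lambda).
\end{equation}

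\subsubsection*{Cancellations between teacher units}
The off-diagonal terms in \eqref{eq:End} can be negative. The next lemma limits their effect.

\begin{lemma}\label{lem:offdiag}
Let $\Pi$ be a Hermitian projector, let $n\ge d+2$, and put $\ell=\min(d+1,n-d-1)$. Then
\[
E_{n,d}\ \ge\ \Bigl(1-\frac{d+1}n\,s^{2\ell}\Bigr)\sum_m\PP\bigl(\Bin(n,x_m)>d\bigr).
\]
\end{lemma}

\begin{proof}
Both $X$ and $I-X$ are positive semidefinite. For $m\neq m'$, this gives
\begin{equation}\label{eq:minors}
|X_{mm'}|\le\sqrt{x_mx_{m'}},\qquad |X_{mm'}|\le\sqrt{(1-x_m)(1-x_{m'})}.
\end{equation}
So indices with $x_m\in\{0,1\}$ contribute no off-diagonal terms. On the other indices, put $\sigma_m=\sqrt{x_m(1-x_m)}$. Let $S$ be the symmetric matrix with zero diagonal and $S_{mm'}=|X_{mm'}|^2/(\sigma_m\sigma_{m'})$. Since $X^2=s^2X$,
\[
\sum_{m'}S_{mm'}\sigma_{m'}=\frac{x_m(s^2-x_m)}{\sigma_m}\le s^2\sigma_m .
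\]
The Schur test gives $\|S\|_{\rm op}\le s^2$. In particular, every entry of $S$ is at most $s^2$.

Let $b_m=\PP(\Bin(n,x_m)=d+1)$. Since $\binom{n-1}d=\frac{d+1}n\binom n{d+1}$,
\[
\binom{n-1}d|X_{mm'}|^n=\frac{d+1}n\sqrt{b_mb_{m'}}
\biggl(\frac{|X_{mm'}|}{\sqrt{x_mx_{m'}}}\biggr)^{d+1}
\biggl(\frac{|X_{mm'}|}{\sqrt{(1-x_m)(1-x_{m'})}}\biggr)^{n-d-1}.
\]
By \eqref{eq:minors}, both ratios are at most one, and their product is $S_{mm'}$. So the product of the two powers is at most $(S_{mm'})^\ell\le s^{2(\ell-1)}S_{mm'}$. Summing over $m\ne m'$ bounds the off-diagonal part of \eqref{eq:End}, in absolute value, by $\frac{d+1}ns^{2\ell}\sum_mb_m$. Finally, $b_m\le\PP(\Bin(n,x_m)>d)$.
\end{proof}

If $L<M$ and $c<1$, then $\sum_mx_m=M\lambda>0$, so some $x_m$ is at least $\lambda$. Applying the lemma to one odd $n\ge d+2$ shows that $\cE_d^\C>0$, as claimed in Theorem~\ref{thm:lower}.

\subsubsection*{Asymptotics of the remainder}
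Fix $\bar x<1$. Let $\beta_i=4^{-i}\binom{2i}i$, so that $\beta_i\sim(\pi i)^{-1/2}$. We have
\[
\psi'(1-t+h)=\frac2\pi(1+t-h)^{-1/2}(3-t+h)^{-1/2}.
\]
Taking the coefficient of $h^d$ gives
\[
\frac{\psi^{(d+1)}(1-t)}{d!}=\frac2\pi\,(1+t)^{-d-1/2}(3-t)^{-1/2}\sum_{i=0}^d\beta_{d-i}\beta_i(-r)^i,\qquad r=\frac{1+t}{3-t}.
\]
For $t\in[0,\bar x]$, the ratio $r$ is bounded away from one. Also $\beta_{d-i}\beta_i\le\beta_d$, and $\beta_{d-i}/\beta_d\to1$ for fixed $i$. By dominated convergence, the sum equals $(1+o(1))\beta_d(1+r)^{-1/2}$ as $d\to\infty$, uniformly in $t$. Since $1+r=4/(3-t)$, equation \eqref{eq:Rforms} gives, uniformly for $x\in[0,\bar x]$,
\begin{equation}\label{eq:unif}
R_d(x)=\frac{1+o(1)}{\pi^{3/2}d^{1/2}}\,Q_d(x),\qquad Q_d(x)=\int_0^x\frac{t^d}{(1+t)^{d+1/2}}\,dt .
\end{equation}
For $d\ge1$ the integrand is increasing on $[0,1]$, so $Q_d$ is convex there. The logarithmic derivative of $t/(1+t)$ is $1/(t(1+t))$. Laplace's method at the upper endpoint therefore gives, for fixed $x\in(0,1)$,
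\begin{equation}\label{eq:asym}
R_d(x)\sim\frac{x\sqrt{1+x}}{(\pi d)^{3/2}}\Bigl(\frac x{1+x}\Bigr)^d .
\end{equation}

\subsubsection*{Lower bound}
Since $0<\lambda<1$, we have $\lambda/2<\theta$. Choose $\bar x\in(\lambda,1)$ with $\bar x/2<\theta$. For $\mu\in(0,1)$, put $n_d=\lfloor(1+\mu)(d+1)\rfloor$. Recall that $\psi_n\le2^{-n}$ and $\PP(\Bin(n,x)>d)\le\binom n{d+1}x^{d+1}$. For $x\le\bar x$, these give
\[
\sum_{n\le n_d}\psi_n\,\PP\bigl(\Bin(n,x)>d\bigr)\le\Bigl(\frac{\bar x}2\Bigr)^{d+1}\binom{n_d+1}{d+2}.
\]
The exponential growth rate in $d$ of this binomial coefficient is $(1+\mu)\log(1+\mu)-\mu\log\mu$, which tends to zero with $\mu$. Fix $\mu$ small enough that the right side is $O(\theta_1^d)$ for some $\theta_1<\theta$.

For $n>n_d$, the factor in Lemma~\ref{lem:offdiag} is at least
\[
\chi_d=1-\frac{s^{2\mu(d+1)}}{1+\mu}.
\]
Drop the nonnegative terms with $n\le n_d$ from Lemma~\ref{lem:dist}, and apply Lemma~\ref{lem:offdiag} to the others. Binomial tails increase with $x$, so, uniformly in $\Pi$,
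\begin{equation}\label{eq:low}
2\cE_d(\Pi)\ \ge\ \chi_d\sum_mR_d\bigl(\min(x_m,\bar x)\bigr)-O(\theta_1^d).
\end{equation}

For all large $d$, independently of $\Pi$, we have $\sum_mQ_d(\min(x_m,\bar x))\ge MQ_d(\lambda)$. Indeed, if every $x_m\le\bar x$, this is Jensen's inequality with $\sum_mx_m=M\lambda$. Otherwise one term equals $Q_d(\bar x)$, and $Q_d(\bar x)/Q_d(\lambda)\to\infty$. Combining this with \eqref{eq:up} and \eqref{eq:unif}--\eqref{eq:low}, we obtain
\[
(\chi_d-o(1))\,\tfrac M2R_d(\lambda)\ \le\ \cE_d^\C\ \le\ \cE_d^\R\ \le\ \tfrac M2R_d(\lambda).
\]
We always have $\chi_d\ge\mu/(1+\mu)$. If $c>0$, then $s<1$ and $\chi_d\to1$. Theorem~\ref{thm:law} now follows from \eqref{eq:asym}. \qed

\end{document}
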